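\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\epsilon_{\mathrm{NTRF}}}

\title{Why Is Polylogarithmic Width Enough for Deep ReLU Networks?\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

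\begin{abstract}
The theory of over-parameterized networks shows that gradient methods succeed when a network stays close to its linearization. \citet{chen} proved that, for deep ReLU classifiers, a width polylogarithmic in the sample size is enough. Their optimization argument is brief, but it imports a long perturbation analysis of random networks. We give a short proof of their theorem that starts from textbook concentration inequalities. Two observations do most of the work: reversing a fixed set of ReLU gates does not change the law of the length of a propagated vector, and reversing $s$ gates changes a Jacobian by a matrix of rank at most $s$. The proof also lowers the depth factor in the width from $L^{22}$ to $L^{15}$, and gives a test error bound with no dependence on the width.
\end{abstract}

\section{Introduction}

Deep networks are trained by gradient methods on losses that are neither convex nor smooth, and a basic task of learning theory is to explain why this works. One explanation applies to wide networks. Near a random initialization they behave like linear models, whose features define the neural tangent kernel \citep{jacot}. For deep ReLU networks this idea led to convergence guarantees \citep{allenzhu,zou} and generalization guarantees \citep{cao}, at widths polynomial in the sample size $n$.

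For classification much less width is needed. \citet{ji} showed that polylogarithmic width suffices for two-layer networks under a margin condition. \citet{chen} treated every depth $L$. Their main theorem says that gradient descent (GD) comes within a factor of three of the best training loss of a linearized network of radius $R$, at a width polynomial in $R$, $L$ and $\log n$.

Most of the difficulty of that theorem lies in one imported statement, namely that the network is almost linear on a whole ball around its initialization. This is quoted from \citet{cao}, who derive it from the perturbation theory of \citet{allenzhu}. The obstacle is that a change of the weights switches some ReLU gates, each switch affects all later layers, and estimating these effects one layer at a time loses a factor exponential in $L$.

We avoid tracking these effects. Instead, we fix the set of switched gates \emph{before} drawing the weights. The resulting network is as easy to analyze as the original one, and small sets of gates are few enough for a union bound. The contributions are the following.
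\begin{itemize}[leftmargin=*]
\item We give a self-contained proof of the main theorem of \citet[Theorem 3.3]{chen}. The network, initialization and loss guarantee are the same, as are the orders of the step size and of the number of iterations. The width condition is weaker.
\item From the same lemma we derive their two generalization results, for GD and for stochastic gradient descent (SGD), with sharper bounds. For GD the statistical error is $\cO(LR/\sqrt n)$ at every admissible width. This answers the question posed after their Theorem 3.4.
\end{itemize}
Table~\ref{tab} sets the two analyses side by side.

\begin{table}[ht]
\centering\small
\caption{Guarantees for depth $L$, width $m$, sample size $n$ and radius $R\ge1$. Constants and logarithmic factors are omitted, and $\eps$ is the best training loss of the linearized network.}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
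 & Width & GD iterations & Statistical error of GD\\
\midrule
\citet{chen} & $L^{22}R^8$ & $L^2R^2/\eps$ &
$\min\big\{4^LL^2R\sqrt{\frac mn},\ \frac{L^{3/2}R}{\sqrt n}+\frac{L^{11/3}R^{4/3}}{m^{1/6}}\big\}$\\[4pt]
\textbf{This paper} & $L^{15}R^8$ & $L^2R^2/\eps$ & $LR/\sqrt n$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$. The Euclidean and spectral norms are $\|\cdot\|_2$, and the Frobenius norm is $\|\cdot\|_F$. In $\la\cdot,\cdot\ra$ and $\|\cdot\|_F$, a tuple of matrices is treated as one long vector. The letters $c,C$ denote positive absolute constants, which may change between occurrences unless they carry a subscript. The symbol $\tilde\cO$ suppresses logarithmic factors.

\section{Preliminaries on learning neural networks}\label{sec:prelim}

\noindent\textbf{Neural network function.}
Let $L\ge2$ and $m\ge3$. The weights are $W=(W_1,\dots,W_L)$, with $W_1\in\RR^{m\times d}$, $W_L\in\RR^{1\times m}$ and all other matrices in $\RR^{m\times m}$. With $\sigma(z)=\max\{z,0\}$ acting on coordinates, put
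\[
h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\sigma(z_l),\qquad f_W(x)=\sqrt m\,z_L .
\]
The \emph{gates} of a layer $l<L$ are the indicators $\ind\{(z_l)_j>0\}$, $j\in[m]$. Gradients are taken with respect to the weights and computed by backpropagation, with the gates serving as the values of $\sigma'$.

Any line segment in weight space splits into finitely many pieces, inside each of which all gates are constant and all $z_l$ are polynomials. This follows by induction on $l$, since a nonzero polynomial has finitely many roots. The $z_l$ are also continuous. Along a segment we may therefore apply the chain rule outside a finite set, and then integrate.

\medskip\noindent\textbf{Loss function.}
For a sample $(x_i,y_i)\in\RR^d\times\{\pm1\}$, $i\in[n]$, let $L_i(W)=\ell(y_if_W(x_i))$ and $L_S=n^{-1}\sum_iL_i$, where $\ell(z)=\log(1+e^{-z})$. The function $\ell$ is convex and $|\ell'|\le\min\{1,\ell\}$. Hence
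\begin{equation}\label{eq:loss}
\ell'(z)^2\le\ell(z),\qquad \ell(z')\le e^{|z'-z|}\,\ell(z).
\end{equation}
The test error under a distribution $\cD$ is $L^{0-1}_\cD(W)=\PP_{(x,y)\sim\cD}(yf_W(x)<0)$.

\medskip\noindent\textbf{Algorithms.}
The initialization $W^{(0)}$ is independent of the data. Its entries are independent, with law $N(0,2/m)$ in the layers $l<L$ and $N(0,1/m)$ in layer $L$. GD iterates $W^{(t+1)}=W^{(t)}-\eta\nabla L_S(W^{(t)})$. SGD makes one pass, $W^{(i)}=W^{(i-1)}-\eta\nabla L_i(W^{(i-1)})$, and returns a uniformly random member $\hat W$ of the list $W^{(0)},\dots,W^{(n-1)}$.

\section{Main theory}

We use the normalization and the reference class of \citet{chen}.

\begin{assumption}\label{ass}
Every input has Euclidean norm one.
\end{assumption}

\begin{definition}[Neural tangent random features, \citealp{cao}]
Let $F_{W,U}(x)=f_W(x)+\la\nabla f_W(x),U-W\ra$. The NTRF class of radius $R$ consists of the functions $F_{W^{(0)},U}$ with $\max_l\|U_l-W_l^{(0)}\|_F\le R/\sqrt m$. We write $\eps$ for the minimum of $n^{-1}\sum_i\ell(y_iF_{W^{(0)},U}(x_i))$ over these $U$, and $W^*$ for a minimizer.
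\end{definition}

By compactness the minimum exists and is positive. Throughout, Assumption~\ref{ass} is in force, $R>0$, $\delta\in(0,1)$ and $\bar R=\max\{R,1\}$. Our width condition is
\begin{equation}\label{eq:width}
m\ \ge\ C_0\big[L^{15}\bar R^8\log^3m+L^4\bar R^2\log(nL/\delta)\log m\big],
\end{equation}
where $C_0$ is a sufficiently large absolute constant. With $a=L^{15}\bar R^8$ and $b=L^4\bar R^2\log(nL/\delta)$, it holds for all $m$ above a threshold $m^*=\cO(a\log^3a+b\log b)$. Since $b\log b=\cO(b^{4/3})$, this is within the bound $m^*=\tilde\cO(\mathrm{poly}(R,L)\log^{4/3}(n/\delta))$ of \citet{chen}.

\subsection{Gradient descent}

The main result is the optimization guarantee. It holds for any fixed sample.

\begin{theorem}\label{thm:gd}
Assume \eqref{eq:width}. Let $0<\eta\le1/(3Lm)$ and $T=\lfloor 2LR^2/(m\eta\,\eps)\rfloor$. With probability at least $1-\delta$ over $W^{(0)}$, the GD iterates satisfy
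\[
\min_{0\le t\le T}L_S(W^{(t)})\ \le\ \frac1{T+1}\sum_{t=0}^TL_S(W^{(t)})\ \le\ 3\eps .
\]
\end{theorem}

For $\eta=1/(3Lm)$ we have $T\le6L^2R^2/\eps$, so this contains Theorem 3.3 of \citet{chen}. We turn to the test error of the same iterates.

\begin{theorem}\label{thm:gen}
In the setting of Theorem~\ref{thm:gd}, let the sample be i.i.d.\ from $\cD$. With probability at least $1-\delta$, for all $t\le T$,
\[
L_\cD^{0-1}(W^{(t)})\le2L_S(W^{(t)})+\frac{111\,LR}{\sqrt n}+2\sqrt{\frac{\log(2/\delta)}n}.
\]
\end{theorem}

Up to a constant, the middle term is below both expressions in the minimum in Table~\ref{tab}. The earlier bound has order $n^{-1/2}$ only for very small or very large $m$. Theorem~\ref{thm:gen} covers the widths in between as well.

\subsection{Stochastic gradient descent}

\begin{theorem}\label{thm:sgd}
Assume \eqref{eq:width}, and let the sample be i.i.d.\ from $\cD$. With probability at least $1-\delta$, SGD with $\eta=m^{-1}\min\{1/(3L),\,2LR^2/\lceil n\eps\rceil\}$ satisfies
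\[
\EE\big[L_\cD^{0-1}(\hat W)\big]\le\frac{8L^2R^2}n+\frac{5\log(2/\delta)}n+9\eps ,
\]
where $\EE$ averages over the choice of $\hat W$ only.
\end{theorem}

Theorem 3.5 of \citet{chen} has the constants $8,8,24$. We round $n\eps$ up because it depends on the sample, and rounding permits a union bound over step sizes. Our step size has the same order as theirs unless both $LR<1$ and $n\eps<1$, in which case it can be smaller.

\section{Discussion on earlier proofs}

\noindent\textbf{The existing route.}
The analysis of \citet{allenzhu}, on which \citet{cao} and \citet{chen} rely, has several stages. It bounds products of layers at initialization, with additional bounds for sparse vectors. It then proves forward stability, splitting the error in each layer into a part small in $\ell_2$ and a part small in $\ell_\infty$. Its authors describe this as their most technical proof. Perturbed intermediate products and perturbed backward vectors are treated next, and the linearization bound comes last. \citet{zou} develop a parallel theory, which \citet{zhou} extend to hold uniformly over inputs.

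The closest later result that we know is due to \citet{li}. They refine the perturbation estimates for a network with a frozen output layer and symmetric initialization, and obtain convergence at width $\tilde\cO(L^{16}/\gamma^8)$ for data with tangent margin $\gamma$. \citet{nguyen} gives a simple convergence proof for deep ReLU networks, but it concerns the square loss and needs a layer of width at least linear in $n$.

\medskip\noindent\textbf{What is removed.}
In our proof the switched gates are part of the estimate at initialization. We need no bounds between sparse vectors, no $\ell_2$--$\ell_\infty$ decomposition, and no expansion of a product in the gate changes. Forward stability becomes the mean value inequality, and backward stability becomes a rank count.

\medskip\noindent\textbf{What is borrowed.}
For the unmodified network, the sign symmetry in Lemma~\ref{lem:coin} is known; see \citet[Proposition 2]{hanin} and \citet{allenzhu}. Bounding a spectral norm with nets on blocks of coordinates is a device of \citet{allenzhu}. Counting switched gates through small preactivations is standard \citep{allenzhu,zou}. Union bounds over activation patterns have been used for Lipschitz constants with respect to the input \citep{geuchen}. The optimization step is the distance argument of \citet{ji} and \citet{chen}, which we reprove. The test error bounds use the usual ramp loss \citep{mohri} and online-to-batch conversion \citep{cesa}. To our knowledge, what is new is the use of the symmetry for prescribed gate reversals together with the rank count, and the resulting proof.

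\section{Proof sketch of the main theory}

\subsection{A key technical lemma}

All that we need to know about random networks is the following statement about one input. The parameter $k$ will be the number of gates allowed to switch in each layer.

\begin{lemma}\label{lem:key}
There are absolute constants $c_0,c,C>0$ with the following property. Fix a unit vector $x$ and an integer $1\le k\le c_0m/(L^2\log m)$. With probability at least $1-8Le^{-ck}$, every $W$ with
$\sum_l\|W_l-W_l^{(0)}\|_2\le cL^{-1/2}(k/m)^{3/2}$
satisfies, for all $l\in[L]$,
\[
\|\nabla_{W_l}f_W(x)\|_F\le\sqrt{3m},\qquad
\|\nabla_{W_l}f_W(x)-\nabla_{W_l}f_{W^{(0)}}(x)\|_F\le CL\sqrt{k\log m}.
\]
\end{lemma}

The complete proof is in Appendix~\ref{app:key}; here is the idea. At initialization a gate is a fair coin, independent of the squared signal that passes through it. The same is true of a reversed gate. So the usual bound $\cO(\sqrt L)$ on the Jacobians between layers holds for any prescribed reversals, with failure probability $e^{-cm/L}$. There are at most $m^{2kL}$ ways to reverse up to $k$ gates per layer, so the bound holds for all of them at once. Bounded Jacobians below a layer imply that its preactivations move little. Then at most $k$ of its gates switch, and we can pass to the next layer. Finally, the reversals change each Jacobian by a matrix of rank at most $kL$, and the independent Gaussian output layer has only a small component in a subspace of that dimension.

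\subsection{Proof sketch of Theorem~\ref{thm:gd}}

Take $k$ of order $m/(L^4\bar R^2\log m)$. By Lemma~\ref{lem:key}, on the ball of radius $4R\sqrt{L/m}$ around $W^{(0)}$, every tangent model $F_{W,U}$ is within $1/8$ of $F_{W^{(0)},U}$. By \eqref{eq:loss}, this error changes the loss by a factor of at most $e^{1/8}$. The loss of a tangent model is convex in $U$, which gives
\[
\|W^{(t+1)}-W^*\|_F^2\le\|W^{(t)}-W^*\|_F^2-\eta L_S(W^{(t)})+\tfrac52\eta\,\eps .
\]
Summing over $t$ keeps the iterates in the ball and bounds their average loss. The details are in Appendix~\ref{app:gd}.

\section{Conclusion}

We proved from standard concentration inequalities that polylogarithmic width suffices to learn deep ReLU networks. The proof controls all sparse gate reversals at initialization, after which the perturbation of the weights is elementary. It also improves the width condition and the test error bounds. We do not claim that the exponent $15$ is optimal.

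\appendix

\section{Proof of Main Theorems}

Put $r=R\sqrt{L/m}$, so that $\|W^*-W^{(0)}\|_F\le r$, and let $\cU=\{W:\|W-W^{(0)}\|_F\le4r\}$. Call a unit vector $x$ \emph{good} if
\begin{equation}\label{eq:good}
\|\nabla f_W(x)\|_F^2\le3Lm\quad\text{and}\quad|F_{W,U}(x)-F_{W^{(0)},U}(x)|\le\tfrac18\qquad\text{for all }W,U\in\cU .
\end{equation}
This is a semialgebraic, hence measurable, condition on the pair $(W^{(0)},x)$.

\subsection{Proof of Theorem~\ref{thm:gd}}\label{app:gd}

\begin{lemma}\label{lem:good}
Under \eqref{eq:width}, each fixed unit vector $x$ is good with probability at least $1-\delta/(4n)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:key} with $k=\lfloor c_2m/(L^4\bar R^2\log m)\rfloor$. Here $c_2\le c_0$ is a small constant, and $C_0$ is chosen after $c_2$. The second term of \eqref{eq:width} gives $k\ge1$ and $8Le^{-ck}\le\delta/(4n)$. Since $k/m\ge c_2/(2L^4\bar R^2\log m)$, the first term gives, for $W\in\cU$,
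\[
\sum_l\|W_l-W_l^{(0)}\|_F\le 4LR/\sqrt m\le cL^{-1/2}(k/m)^{3/2}.
\]
So the conclusions of Lemma~\ref{lem:key} hold throughout $\cU$, and the first half of \eqref{eq:good} follows. Let $E(W)=\nabla f_W(x)-\nabla f_{W^{(0)}}(x)$ and $\Delta=W-W^{(0)}$. Then
\[
F_{W,U}(x)-F_{W^{(0)},U}(x)=\int_0^1\la E(W^{(0)}+t\Delta),\Delta\ra\,dt+\la E(W),U-W\ra .
\]
Estimating each layer separately, the right side has modulus at most
$CL\sqrt{k\log m}\cdot12LR/\sqrt m\le12C\sqrt{c_2}$. This is at most $1/8$ for small $c_2$.
\end{proof}

\begin{lemma}\label{lem:step}
If $x_i$ is good, $W\in\cU$ and $0<\eta\le1/(3Lm)$, then
\[
\|W-\eta\nabla L_i(W)-W^*\|_F^2\le\|W-W^*\|_F^2-\eta L_i(W)+\tfrac52\eta\,\ell\big(y_iF_{W^{(0)},W^*}(x_i)\big).
\]
\end{lemma}

\begin{proof}
The convex function $U\mapsto\ell(y_iF_{W,U}(x_i))$ has value $L_i(W)$ and gradient $\nabla L_i(W)$ at $U=W$. With \eqref{eq:loss} and \eqref{eq:good}, this yields
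\[
\la\nabla L_i(W),W-W^*\ra\ge L_i(W)-\ell\big(y_iF_{W,W^*}(x_i)\big)\ge L_i(W)-e^{1/8}\ell\big(y_iF_{W^{(0)},W^*}(x_i)\big).
\]
The same two displays give $\eta^2\|\nabla L_i(W)\|_F^2\le3Lm\eta^2L_i(W)\le\eta L_i(W)$. Expand the square and use $2e^{1/8}<5/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
With probability at least $1-\delta/4$, all $x_i$ are good. Average Lemma~\ref{lem:step} over $i$, using convexity of the squared norm, and sum over the iterations. Whenever $W^{(0)},\dots,W^{(t-1)}\in\cU$, we obtain
\begin{equation}\label{eq:sum}
\|W^{(t)}-W^*\|_F^2+\eta\sum_{s<t}L_S(W^{(s)})\le r^2+\tfrac52t\eta\,\eps .
\end{equation}
For $t\le T=\lfloor2r^2/(\eta\eps)\rfloor$ the right side is at most $6r^2$, so $\|W^{(t)}-W^{(0)}\|_F\le(\sqrt6+1)r\le4r$. By induction, $W^{(0)},\dots,W^{(T)}\in\cU$. Now \eqref{eq:sum} with $t=T+1$ bounds the average loss by $r^2/(\eta(T+1))+\frac52\eps\le3\eps$.
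\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}

We absorb the linearization error in the margin of a ramp loss, so that only the complexity of a linear class is needed.

\begin{proof}
By Lemma~\ref{lem:good} and Fubini's theorem, the $\cD$-mass of the inputs that are not good has expectation at most $\delta/(4n)$. By Markov's inequality, this mass is at most $1/n$ with probability at least $1-\delta/4$. Except with a further probability $\delta/4$, all $x_i$ are good, and hence $W^{(t)}\in\cU$ for all $t\le T$.

Let $\psi$ equal $1$ on $(-\infty,1/8]$, equal $0$ on $[1/4,\infty)$, and be linear in between. For $W\in\cU$ put
\[
g_W(x,y)=\ind\{x\text{ is good}\}\,\psi\big(yF_{W^{(0)},W}(x)\big).
\]
For good $x$, taking $U=W$ in \eqref{eq:good} gives $|f_W(x)-F_{W^{(0)},W}(x)|\le1/8$. As $\ell(3/8)>1/2$, it follows that
\begin{equation}\label{eq:ramp}
\ind\{yf_W(x)<0\}\le g_W(x,y)\le\ind\{yf_W(x)\le3/8\}\le2\ell(yf_W(x)).
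\end{equation}

Given $W^{(0)}$, the class $\{g_W\}$ is $[0,1]$-valued and does not depend on the sample. By the Rademacher bound \citep[Theorem 3.3]{mohri}, with probability at least $1-\delta/2$, all $W\in\cU$ satisfy
\[
\EE_\cD\,g_W\le\frac1n\sum_ig_W(x_i,y_i)+2\mathfrak R+\sqrt{\frac{\log(2/\delta)}{2n}},\qquad
\mathfrak R=\EE\sup_{W\in\cU}\frac1n\sum_i\zeta_ig_W(x_i,y_i).
\]
The last expectation is over the sample and independent uniform signs $\zeta_i$. Composing each coordinate with an $8$-Lipschitz function multiplies such an average by at most $8$ \citep[Lemma 5.7]{mohri}. Therefore
\[
\mathfrak R\le\frac{8\cdot4r}n\,\EE\Big\|\sum_{i:\,x_i\text{ good}}\zeta_i\nabla f_{W^{(0)}}(x_i)\Big\|_F\le32r\sqrt{\frac{3Lm}n}=\frac{32\sqrt3\,LR}{\sqrt n}.
\]
By \eqref{eq:ramp}, $L_\cD^{0-1}(W)\le\EE_\cD\,g_W+1/n$, and the empirical mean of $g_W$ is at most $2L_S(W)$. The theorem follows from $64\sqrt3<111$ and $1/n\le1.25\sqrt{\log(2/\delta)/n}$.
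\end{proof}

\subsection{Proof of Theorem~\ref{thm:sgd}}

\begin{proof}
Fix an integer $j\ge1$ and run SGD with the deterministic step size $\eta_j=\min\{1/(3Lm),2r^2/j\}$. Let $I_i=\ind\{y_if_{W^{(i-1)}}(x_i)<0\}$ and $p_i=L_\cD^{0-1}(W^{(i-1)})$. Given $W^{(0)}$ and the first $i-1$ examples, $e^{-I_i}$ has mean $1-(1-1/e)p_i\le e^{-p_i/1.6}$. Hence $\EE\exp\sum_i(p_i/1.6-I_i)\le1$. By Markov's inequality,
\begin{equation}\label{eq:online}
\sum_ip_i\le1.6\Big(\sum_iI_i+j\log2+\log(2/\delta)\Big)
\end{equation}
except with probability $2^{-j-1}\delta$. So with probability at least $1-\delta$, \eqref{eq:online} holds for every $j$ and all $x_i$ are good.

Take $j=\lceil n\eps\rceil$, so that $\eta_j=\eta$. Since $\frac52\eta n\eps\le5r^2$, summing Lemma~\ref{lem:step} keeps all iterates in $\cU$, exactly as for GD, and gives
\[
\sum_iL_i(W^{(i-1)})\le r^2/\eta+\tfrac52n\eps\le3L^2R^2+3n\eps+\tfrac12 .
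\]
Insert $I_i\le1.5L_i(W^{(i-1)})$ and $j\log2\le0.7(n\eps+1)$ into \eqref{eq:online}. This yields
\[
\sum_ip_i\le7.2L^2R^2+8.32\,n\eps+2.32+1.6\log(2/\delta).
\]
Use $2.32\le3.4\log(2/\delta)$ and divide by $n$.
\end{proof}

\section{Proof of the Key Technical Lemma}\label{app:key}

We use four textbook facts. The first three are in \citet[Sections 2.8, 2.3, 4.2 and 4.4]{vershynin}. The last is Gaussian concentration \citep[Theorem 5.6]{blm}, applied to the function $g\mapsto\|g^\top M\|_2$, which is $\|M\|_2$-Lipschitz and has mean at most $\|M\|_F$.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item A sum of $N$ independent centered variables, with sub-exponential norms at most $C$, exceeds $t$ in modulus with probability at most $2\exp(-c\min\{t^2/N,t\})$.
\item A binomial variable with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$.
\item The unit sphere of $\RR^q$ has a $1/2$-net of at most $5^q$ points. For any matrix $M$ with $q$ columns, $\|M\|_2\le2\max_v\|Mv\|_2$, where $v$ ranges over this net.
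\item For a fixed matrix $M$ and a standard Gaussian vector $g$, we have $\|g^\top M\|_2\le\|M\|_F+t\|M\|_2$ with probability at least $1-e^{-t^2/2}$.
\end{enumerate}

Fix $x$, and write $z_l^{(0)},h_l^{(0)}$ for the vectors at initialization. For a set $A\subseteq[L-1]\times[m]$, let $D_l^A$ be the diagonal matrix of the initial gates of layer $l$, with gate $j$ reversed ($0\leftrightarrow1$) whenever $(l,j)\in A$. For $1\le a\le b\le L$ define
\[
P_{b,a}^A(W)=(W_bD^A_{b-1})(W_{b-1}D^A_{b-2})\cdots(W_{a+1}D_a^A),\qquad P_{b,a}^A=P_{b,a}^A(W^{(0)}).
\]
The empty product is the identity. If $A$ is the set of gates on which $W$ and $W^{(0)}$ disagree, then $P^A_{b,a}(W)$ is the Jacobian of $z_b$ with respect to $z_a$, and
\begin{equation}\label{eq:grad}
\nabla_{W_l}f_W(x)=\sqrt m\,P_{L,l}^A(W)^\top h_{l-1}(W)^\top .
\end{equation}
In the degenerate case $h_{l-1}^{(0)}=0$, we define $D_l^A$ using the first basis vector in place of $h_{l-1}^{(0)}$. This makes the distributional identities below exact. The case does not arise on the event of Lemma~\ref{lem:init}, which is the only place where we identify these products with Jacobians.

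\subsection{Reversed gates at initialization}

\begin{lemma}\label{lem:coin}
There is an absolute constant $c_1>0$ such that the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For any fixed $A$, indices $a\le b<L$ and unit vector $v$, we have $\PP(\|P_{b,a}^Av\|_2>1.5)\le2e^{-c_1m/L}$.
\item With probability at least $1-4Le^{-c_1m/L^2}$, we have $1/\sqrt2\le\|h_l^{(0)}\|_2\le1.1$ for all $l<L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $l<L$. Condition on the layers below $l$, and let $v'$ be a unit vector determined by them. Negating a row $w$ of $W_l^{(0)}$ preserves its law and the value of $\la w,v'\ra^2$, and almost surely reverses its gate. Thus the gate is a fair coin independent of $\la w,v'\ra^2$, and so is the reversed gate. Whatever $A$ is, the conditional laws of $\|D_l^AW_l^{(0)}v'\|_2^2$ and $\frac12\|W_l^{(0)}v'\|_2^2$ are therefore those of
\[
X=\frac1m\sum_{j=1}^m2\xi_jg_j^2\qquad\text{and}\qquad Y=\frac1m\sum_{j=1}^mg_j^2,
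\]
where the $\xi_j\sim\mathrm{Bernoulli}(1/2)$ and $g_j\sim N(0,1)$ are all independent.

Expose the layers in order, taking for $v'$ the direction of the propagated vector, or a fixed unit vector if it is zero. We obtain, with independent copies $X_l$ of $X$ and an independent $Y$,
\[
\|P_{b,a}^Av\|_2^2\overset{d}{=}2\|D_a^Av\|_2^2\,X_{a+1}\cdots X_{b-1}Y\quad(a<b),\qquad
\big(\|h_l^{(0)}\|_2^2\big)_{l<L}\overset{d}{=}(X_1\cdots X_l)_{l<L}.
\]
Each of $X_l,Y$ is an average of $m$ independent sub-exponential variables of mean one. Apply $s\le e^{s-1}$ to each factor, and (F1) with $N\le mL$ and $t=m/10$. It follows that a product of at most $L$ such factors exceeds $e^{0.1}$ with probability at most $2e^{-c_1m/L}$. Since $2e^{0.1}<1.5^2$ and the case $a=b$ is trivial, this proves (a). It also gives the upper bound in (b). Finally, by (F1), each $X_l$ is at least $1-1/(2L)$ except with probability $2e^{-c_1m/L^2}$. When this holds for all $l$, every product $X_1\cdots X_l$ is at least $1/2$.
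\end{proof}

Let $k$ be as in Lemma~\ref{lem:key}, and let $\cA$ be the family of sets $A$ with at most $k$ elements in each layer. Put
\[
u=kL\log m,\qquad K=3\sqrt{(1+8/c_1)L},\qquad \beta=8K\sqrt{u/m},\qquad\theta=\frac{k}{4m^{3/2}} .
\]
Then $|\cA|\le(m+1)^{kL}\le e^{2u}$ and $u\le c_0m/L$. We fix the absolute constant $c_0\le\min\{1,c_1/8\}$ so small that $\beta\le0.01$.

\begin{lemma}\label{lem:init}
With probability at least $1-8Le^{-ck}$, the following hold for all $A\in\cA$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For $l\in[L-1]$, we have $1/\sqrt2\le\|h_l^{(0)}\|_2\le1.1$, and at most $k/2$ entries of $z_l^{(0)}$ lie in $[-\theta,\theta]$.
\item For $a\le b<L$, we have $\|P_{b,a}^A\|_2\le K$ and $\|P_{b,a}^A\|_F\le1.5\sqrt m$.
\item For $a\le L$, we have $\|P_{L,a}^\emptyset\|_2\le1.51$ and $\|P_{L,a}^A-P_{L,a}^\emptyset\|_2\le\beta$. In particular $\|P_{L,a}^A\|_2\le K$.
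\end{enumerate}
\end{lemma}

\begin{proof}
(i) The norm bounds are Lemma~\ref{lem:coin}(b). Given lower layers with $\|h_{l-1}^{(0)}\|_2^2\ge1/2$, the entries of $z_l^{(0)}$ are independent Gaussians of variance at least $1/m$. Each lies in $[-\theta,\theta]$ with probability at most $\theta\sqrt m=k/(4m)$. By (F2), more than $k/2$ of them do so with probability at most $e^{-k/12}$.

(ii) Split $[m]$ into at most $1+8L/c_1$ blocks of size at most $q=\lceil c_1m/(8L)\rceil$. As test vectors take the standard basis and, for each block, a net as in (F3) for the unit vectors supported there. There are at most $2m5^q\le10me^{c_1m/(4L)}$ test vectors. By Lemma~\ref{lem:coin}(a), $\|P_{b,a}^Av\|_2\le1.5$ for all $A\in\cA$, all $a\le b<L$ and all test vectors $v$, except with probability
\[
20mL^2e^{2u-3c_1m/(4L)}\le e^{5u-3c_1m/(4L)}\le e^{-u}.
\]
Here we used $20mL^2\le20m^2\le e^{3u}$ and $u\le c_1m/(8L)$. The basis vectors give the Frobenius bound. By (F3), each block of columns has spectral norm at most $3$. The Cauchy--Schwarz inequality over the blocks then gives $\|P_{b,a}^A\|_2\le K$.

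(iii) The case $a=L$ is trivial. For $a<L$ write
\[
P_{L,a}^A=m^{-1/2}g^\top M_a^A,\qquad M_a^A=D_{L-1}^AP_{L-1,a}^A,\qquad g^\top=\sqrt m\,W_L^{(0)}.
\]
Condition on hidden layers satisfying (ii); the vector $g$ is still standard Gaussian. Reversing one gate changes at most one factor of $M_a^A$, by a matrix of rank one. Hence $M_a^A-M_a^\emptyset$ has rank at most $|A|\le u$. Its spectral norm is at most $2K$, so its Frobenius norm is at most $2K\sqrt u$. Now (F4) with $t=3\sqrt u$ gives
\[
\|g^\top(M_a^A-M_a^\emptyset)\|_2\le8K\sqrt u=\beta\sqrt m,\qquad
\|g^\top M_a^\emptyset\|_2\le1.5\sqrt m+3K\sqrt u\le1.51\sqrt m
\]
for all $a$ and all $A\in\cA$, except with probability $2Le^{2u-9u/2}$.

Since $u\ge k$ and $m/L^2\ge k$, the failure probabilities add up to at most $8Le^{-ck}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

\begin{proof}
Work on the event of Lemma~\ref{lem:init}. The rest of the argument is deterministic. Write $\Delta=W-W^{(0)}$, and let
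\[
\tau=\frac{(k/m)^{3/2}}{24K},\qquad\cV=\Big\{W:\sum_l\|\Delta_l\|_2\le\tau\Big\}.
\]
This radius has the form required in the lemma. Note that $K\tau\le1/24$ and $8K^2\tau\le\beta$.

\medskip\noindent\textbf{Moving the weights with the gates held fixed.}
For $W\in\cV$ and $A\in\cA$, replacing one factor at a time gives
\[
P_{b,a}^A(W)-P_{b,a}^A=\sum_{l=a+1}^bP_{b,l}^A(W)\,\Delta_lD_{l-1}^A\,P_{l-1,a}^A .
\]
So $\Lambda=\max_{a\le b\le L}\|P_{b,a}^A(W)\|_2$ satisfies $\Lambda\le K+\Lambda K\tau$. Consequently
\begin{equation}\label{eq:frozen}
\|P_{b,a}^A(W)\|_2\le2K,\qquad\|P_{b,a}^A(W)-P_{b,a}^A\|_2\le2K^2\tau .
\end{equation}

\noindent\textbf{Few gates switch.}
We show by induction on $b\in[L-1]$ that, for every $W\in\cV$,
\begin{equation}\label{eq:forward}
\|z_b(W)-z_b^{(0)}\|_2\le4K\tau,\quad\text{and at most $k$ gates of layer $b$ differ from their initial values.}
\end{equation}
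Assume this for all layers below $b$. The segment $W(t)=W^{(0)}+t\Delta$, $t\in[0,1]$, lies in $\cV$. Hence the set $A(t)$ of gates below layer $b$ that are switched at $W(t)$ belongs to $\cA$. Since $\sigma$ is $1$-Lipschitz, we also have $\|h_{a-1}(W(t))\|_2\le1.1+4K\tau\le2$ for $a\le b$. For all but finitely many $t$, the chain rule gives
\[
\frac{d}{dt}z_b(W(t))=\sum_{a=1}^bP_{b,a}^{A(t)}(W(t))\,\Delta_a\,h_{a-1}(W(t)).
\]
By \eqref{eq:frozen} this has norm at most $4K\tau$, and integrating proves the first claim. A gate can switch only if its entry of $z_b^{(0)}$ lies in $[-\theta,\theta]$ or moves by more than $\theta$. The number of switched gates is therefore at most
\[
k/2+(4K\tau/\theta)^2=k/2+4k/9\le k .
\]

\noindent\textbf{The gradient.}
Let $W\in\cV$. By \eqref{eq:forward}, its set $A$ of switched gates belongs to $\cA$. Combining \eqref{eq:grad}, \eqref{eq:frozen}, \eqref{eq:forward} and Lemma~\ref{lem:init}(iii), we get
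\begin{align*}
\frac{\|\nabla_{W_l}f_W(x)-\nabla_{W_l}f_{W^{(0)}}(x)\|_F}{\sqrt m}
&\le\|P_{L,l}^A(W)-P_{L,l}^\emptyset\|_2\,\|h_{l-1}(W)\|_2+\|P_{L,l}^\emptyset\|_2\,\|h_{l-1}(W)-h_{l-1}^{(0)}\|_2\\
&\le2(2K^2\tau+\beta)+4K^2\tau\ \le\ 3\beta .
\end{align*}
Since $3\beta\sqrt m=24K\sqrt u\le CL\sqrt{k\log m}$, this is the second bound of the lemma. The first follows from
\[
m^{-1/2}\|\nabla_{W_l}f_W(x)\|_F\le\|P_{L,l}^\emptyset\|_2\,\|h_{l-1}^{(0)}\|_2+3\beta\le1.51\cdot1.1+0.03<\sqrt3 .\qedhere
\]
\end{proof}

\end{document}
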